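# Exact block-rate pricing for consumers with Tversky–Kahneman utilities: How many blocks an anonymous tariff needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single electricity price may fail to maximize social welfare when utilities are sigmoidal. For the power utilities of prospect theory, Zhang et al. proposed a personalized two-block tariff. It is optimal for all but possibly one consumer, under a bound on the population size. This paper removes the exception and the bound, for every locally Lipschitz generation cost. It then considers anonymous tariffs, which are the same for everyone. Suppose that the consumers share the exponent $\alpha$ and the loss aversion coefficient $\lambda$. The number of blocks needed for exact optimality, in the worst case over all populations and costs, is then $\Lambda^2/4+O(\Lambda)$, where $\Lambda$ is an explicit constant of order $(\lambda/\alpha)^{1/(1-\alpha)}$. Two blocks suffice once $\Lambda^2/2+O(\Lambda)$ consumers are served, and this threshold is sharp to leading order. In contrast, with two arbitrarily close values of $\lambda$, a population of $K$ consumers can require $(2-o(1))K$ blocks.

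## 1. Introduction

In price-based demand response, the provider announces a tariff and each consumer chooses its own load. When utilities are concave and the cost is convex, a suitable unit price leads to the allocation that maximizes social welfare [1]. Concavity is questionable at low consumption, because a small amount of power may not be enough to complete any task.

Zhang, Lasaulce, Wang, Saludjian and Poor [2] therefore modeled $K$ consumers by the sigmoidal value function of Tversky and Kahneman [3]. They assumed common parameters $\alpha,\lambda$ with $(K-1)^{1-\alpha}\le\lambda$. Their main pricing result [2, Prop. 4.1] gives a two-block tariff under which all consumers, except possibly one, choose their welfare-maximizing load. The remaining consumer is covered under additional conditions on the total load or on the cost. Besides this exception, the result has two limitations. The assumption on $K$ allows only eight consumers for the parameters simulated in [2]. Also, the threshold between the blocks depends on the consumer's reference point, so the provider must know which consumer has which preferences.

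On the allocation side, S-shaped returns have been studied for multiplant firms [4] and for knapsack problems [5], [6]. Recent work on reference-dependent allocation [7] gives global optimality conditions in concave cases and stationarity guarantees in nonconcave ones. On the pricing side, nonconvex markets can be cleared with participant-specific payments [8], and Azizan et al. [9] optimize over parametric nonlinear price functions, with uplift payments. Anonymous prices supporting an efficient assignment exist by linear programming duality [10], [11], but this approach uses a separate price for each assigned quantity. Menu size has also been studied for revenue maximization, for instance in [12]. To our knowledge, the number of blocks needed for exact welfare maximization in the model of [2] has not been determined.

The **contributions** are the following.

1) We extend the allocation formula of [2] to every $K$. We also observe that a personalized two-block tariff can be made exact for every consumer, even with individual parameters. These steps are elementary.

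2) Our main result concerns anonymous tariffs with common $\alpha,\lambda$. We give upper and lower bounds, with the same leading terms, on the worst-case number of blocks. In particular, this number is bounded independently of $K$, and two blocks suffice when enough consumers are served.

3) We show that no bound independent of $K$ holds when two nearby values of $\lambda$ are present.

Sec. 2 describes the model. Sec. 3 treats the allocation problem and Sec. 4 the pricing problem. Sec. 5 evaluates the bounds.

## 2. System model

Let $0<\alpha<1$ and $\lambda\ge1$. A consumer with reference point $r>0$ and load $x\ge0$ has utility

$$
U(x;r)=\lambda r^\alpha+v(x-r),\qquad 
v(z)=\begin{cases}z^\alpha,&z\ge0,\\ -\lambda(-z)^\alpha,&z<0.\end{cases}\tag{1}
$$

As in [2], saturation is neglected. We order the reference points as $r_1\le\dots\le r_K$ and write $U_i=U(\cdot\,;r_i)$. The parameters $\alpha,\lambda$ are common, unless a statement allows *individual parameters* $\alpha_i,\lambda_i$. Social welfare is

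$$W(x)=\sum_{i=1}^K U_i(x_i)-f_c\Big(\sum_{i=1}^K x_i\Big).$$

The cost $f_c$ is assumed to be locally Lipschitz on $[0,\infty)$, which covers every finite nondecreasing convex cost. An *optimum* is a maximizer $x^\star$ of $W$ over $x\ge0$. Consumer $i$ is *served* if $x_i^\star>0$. Since $U_i$ has infinite right derivative at $r_i$, every optimum satisfies

$$x_i^\star\ne r_i\quad\text{for all } i.\tag{2}$$

A *tariff* is a continuous, nondecreasing, piecewise linear function $T$ on $[0,\infty)$ with $T(0)=0$. Its *blocks* are the maximal intervals of constant slope, and the slope is the unit price. As in [2], successive prices may rise or fall.

An anonymous tariff $T$ *implements* $x^\star$ if $x_i^\star$ maximizes $U_i-T$ for every $i$. It does so *strictly* if all these maximizers are unique. We call $x^\star$ *unambiguous* if no other vector obtained by permuting its entries is an optimum. This is necessary for strict anonymous implementation, because a permutation leaves the total payment unchanged.

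The results involve the function

$$S(r)=1-\alpha+\lambda r^\alpha-\alpha r .$$

It is strictly concave, positive at $0$, and largest at $\mu=\lambda^{1/(1-\alpha)}$. Let $\rho>\mu$ be its unique zero, and put

$$\Lambda=\rho+1 .$$

At $\rho_0=(\lambda/\alpha)^{1/(1-\alpha)}>e$ we have $S=1-\alpha$ and $S'=-\alpha(1-\alpha)$. Hence $\rho_0<\rho<\rho_0+1/\alpha$.

## 3. Sum-utility maximization problem

Every optimum solves the following problem, with $\chi$ equal to its total load:

$$\max\ \sum_i U_i(x_i)\quad\text{s.t.}\quad x\ge0,\quad \sum_i x_i\le\chi.\tag{OP-G}$$

### 3.1. Structure of the solutions

Call consumer $i$ *partially served* if $0<x_i<r_i$. That at most one variable lies in the convex region is a classical feature of S-shaped problems [4], [5]. Here such a consumer can exist only when few consumers are served.

**Proposition 3.1.**

*(i) In a solution of OP-G, let $J$ be the number of consumers with $x_i\ge r_i$. They have a common margin $g=x_i-r_i$, and at most one consumer is partially served. If there is one and $J\ge1$, then $g>0$, its load is $r_i-\mu g$, and $J\le\mu$.*

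*(ii) Suppose that an optimum serves $n>\mu+1$ consumers. After relabeling consumers with equal reference points, there is $g>0$ such that $x_i^\star=r_i+g$ for $i\le n$, while $x_i^\star=0$ and $r_i\ge\mu g$ for $i>n$.*

*Proof.* See Appendix.

### 3.2. Optimal solution of OP-G

Put $P_J=r_1+\dots+r_J$ and $P_0=0$.

**Proposition 3.2.** *For every $K$ and every $\chi>0$, the best of the following at most $K+1$ allocations solves OP-G. Unlisted loads are zero.*

*(a) For each $J\ge1$ with $P_J\le\chi$, take $x_i=r_i+(\chi-P_J)/J$ for $i\le J$.*

*(b) If $P_J<\chi<P_{J+1}$ for some $0\le J<\min\{K,\mu\}$, put $g=(P_{J+1}-\chi)/(\mu-J)$. Take $x_i=r_i+g$ for $i\le J$ and $x_{J+1}=r_{J+1}-\mu g$, provided the latter is positive.*

*Proof.* See Appendix.

## 4. Application to the pricing problem

### 4.1. Personalized inclining block rates

With two common prices and personal thresholds, the restrictions of [2, Prop. 4.1] are easily removed.

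**Proposition 4.1.** *Allow individual parameters, and let $x^\star$ be an optimum. There are prices $0<q<q'$ such that, for every $i$, the unique best response to the tariff $qx+(q'-q)(x-x_i^\star)_+$ is $x_i^\star$.*

*Proof.* The slope of $U_i$ is bounded away from zero on $[0,x_i^\star]$. Take $q$ below all these bounds. By (2) and sublinear growth, the ratios $(U_i(x)-U_i(x_i^\star))/(x-x_i^\star)$ are bounded for $x>x_i^\star$. Take $q'>q$ above all these bounds. ∎

This tariff amounts to a personal quota. The more substantial question is what a single public tariff can achieve.

### 4.2. Maximization of social welfare with an anonymous tariff

An anonymous tariff may depend on the list of preferences in the population, but not on who has which. The classical duality argument [10] gives a baseline.

**Proposition 4.2.** *Allow individual parameters. Every optimum serving $n$ consumers is implemented by an anonymous tariff with at most $\min\{2n+1,2K\}$ blocks. The implementation can be made strict if the optimum is unambiguous.*

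*Proof.* See Appendix.

With common parameters, the worst-case number of blocks first grows like $2n$ and then falls back, along a parabola.

**Proposition 4.3 (main result).** *Let $\alpha,\lambda$ be common, let $n\ge1$, and put $k=(n-1)/\Lambda$.*

*(i) For every $K$, all reference points and every locally Lipschitz cost, each optimum serving $n$ consumers is implemented by an anonymous tariff with at most*

$$\max\{2,\ 2n+1-4k^2+12k\}$$

*blocks. Two blocks suffice if $n\ge1+\Lambda(\Lambda+6)/2$. In both statements the implementation can be made strict if the optimum is unambiguous.*

*(ii) For every $K\ge n$, there are reference points and a convex increasing cost whose unique optimum serves $n$ consumers, and for which every implementing anonymous tariff has at least*

$$1+2\lceil n-1-2k^2-3k\rceil\ \ge\ 2n-1-4k^2-6k$$

*blocks. If $n\le\mu+1$, this lower bound can be replaced by $2n$.*

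*Proof.* See Appendix.

The idea is as follows. A flat price gives each served consumer the right marginal incentive, but a fee or a rebate may be needed to select the right set of consumers. Optimality forces this adjustment to be small when $n$ is large. Part of it can be placed in the first block without disturbing anyone. The rest is spread in small steps over the gaps between consecutive loads, and each step costs two blocks.

**Corollary 1.** *Fix common $\alpha,\lambda$, and consider anonymous implementation in the worst case over reference points, locally Lipschitz costs and optima.*

*(a) Over all $K$, the worst-case number of blocks lies between $(\Lambda-3)^2/4$ and $(\Lambda+6)^2/4+3$.*

*(b) Two blocks always suffice for $n\ge1+\Lambda(\Lambda+6)/2$. They can fail for every $n$ with $2\le n<1+\Lambda(\Lambda-3)/2$.*

*(c) For each $K$ with $(K-1)^{1-\alpha}\le\lambda$, the worst-case number of blocks is exactly $2K$.*

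*Proof.* See Appendix.

### 4.3. Individual loss aversion

The case of individual parameters is raised in the conclusion of [2]. There Proposition 4.2 is asymptotically optimal, even for an arbitrarily small amount of heterogeneity.

**Proposition 4.4.** *Fix $\alpha$ and $1\le\lambda<\tilde\lambda$. Suppose that the corresponding constants satisfy $\tilde\Lambda\le2\Lambda$, as they do when $\tilde\lambda$ is close to $\lambda$. As $K\to\infty$, there are instances with only these two coefficients and a convex increasing cost whose unique optimum requires $(2-o(1))K$ blocks in any implementing anonymous tariff.*

*Proof.* See Appendix.

**Remark.** The lower bounds use a piecewise linear cost that becomes steep beyond a capacity level. They are not claimed for a prescribed quadratic cost. The upper bounds cover both kinds of cost.

## 5. Numerical analysis

We evaluate the bounds for $\alpha=0.8$ and $\lambda=1.5$, the values used in [2]. Then $\mu\approx7.59$ and $\Lambda\approx25.40$. Propositions 4.2 and 4.3 give the following bounds on the worst-case number of blocks.

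| Served consumers $n$ | 8 | 50 | 150 | 285 | $\ge400$ |
|---|---|---|---|---|---|
| Lower bound | 16 | 73 | 127 | 3 | – |
| Upper bound | 17 | 101 | 233 | 205 | 2 |

No population needs more than 249 blocks. From 400 served consumers onward, one public two-block tariff is exactly optimal.

The bounds are relatively tighter for larger $\Lambda$. The estimates $\alpha=0.88$ and $\lambda=2.25$ of [3] give $\Lambda\approx2500$. The two bounds of Corollary 1(a) are then about $1.56\times10^6$ and $1.57\times10^6$.

## 6. Conclusion

For the utilities (1) and a locally Lipschitz cost, block tariffs can maximize social welfare exactly, for every population size and without personalization. With common parameters, the worst-case number of blocks and the threshold for two blocks are determined to leading order in $\Lambda$. Their lower-order terms remain open. Other natural extensions are to require that payments cover the generation cost, and to let the provider know only a probability distribution of reference points.

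## Appendix

### A.1. Proof of Props. 3.1 and 3.2

Put $z_i=x_i-r_i$. The budget is always exhausted, so OP-G maximizes $\sum_i v(z_i)$ subject to $z_i\ge-r_i$ and a fixed value of $\sum_i z_i$.

*Prop. 3.1(i).* By strict concavity, the nonnegative $z_i$ have a common value $g$. By strict convexity, two partially served consumers would allow an improving transfer.

Suppose that a partially served consumer has $z_i=-d$ and that $J\ge1$. Then $g>0$, because $v'(0^+)=\infty$. Consider a small transfer from this consumer, shared equally among the $J$ others. The first-order condition $v'(g)=v'(-d)=:p$ gives $d=\mu g$. The second-order condition reads

$$\frac{v''(g)}J+v''(-d)=(1-\alpha)p\Big(\frac1d-\frac1{Jg}\Big)\le0,$$

so $J\le\mu$.

*Prop. 3.1(ii).* By (i), no consumer is partially served, and $g>0$ by (2). Suppose that $i$ is served, $j$ is not, and $r_j<r_i$. Exchanging $z_i$ and $z_j$ gives another solution, with $J=n>\mu$ and with $i$ partially served. This contradicts (i). Finally, an unserved consumer must satisfy $v'(-r_i)\le v'(g)$, that is, $r_i\ge\mu g$.

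*Prop. 3.2.* If $i<j$ and $z_i<z_j$, exchanging the two values preserves feasibility and the objective. So some solution has $z_1\ge\dots\ge z_K$. If it has no partially served consumer, it is of type (a).

Otherwise the partially served consumer is $J+1$. Indeed, if its index were larger, a small transfer from it to $J+1$ would improve the objective by strict convexity. If $J=0$, the solution is of type (b). If $J\ge1$, Prop. 3.1(i) gives $\chi=P_{J+1}-(\mu-J)g$ and $J\le\mu$. For $J<\mu$ this is type (b). For $J=\mu$ we have $\chi=P_{J+1}$ and $Jv(g)+v(-\mu g)=0$, so allocation (a) with index $J+1$ has the same value. ∎

### A.2. Proof of Prop. 4.2

We use the following observation here and in A.4.

**(R)** *Suppose that $U_i(y)-\pi\le\omega$, with strict inequality if $y=r_i$. Then, for all large $A$, we have $U_i(x)-\pi-A(x-y)<\omega$ for every $x>y$.*

This holds because $(U_i(x)-\pi-\omega)/(x-y)$ is bounded above on $(y,\infty)$.

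Consider the assignment problem with weights $U_i(x_j^\star)$. The identity is an optimal permutation. We apply linear programming duality with strict complementarity [13], together with Birkhoff's theorem that a doubly stochastic matrix is a convex combination of permutation matrices. This gives numbers $\omega_i,\pi_j$ with

$$\omega_i+\pi_j\ge U_i(x_j^\star),$$

where equality holds exactly when some optimal permutation assigns $j$ to $i$. Such a permutation yields an optimum. By (2), the inequality is therefore strict when $x_j^\star=r_i$.

If $x_j^\star\le x_l^\star$, then $\omega_j+\pi_j=U_j(x_j^\star)\le U_j(x_l^\star)\le\omega_j+\pi_l$. Hence $T(x_j^\star)=\pi_j$ is well defined and nondecreasing. Shift the dual variables so that $\min_j\pi_j=0$, and set $T=0$ up to the smallest entry of $x^\star$. After each entry, let $T$ rise with slope $A$ until it reaches the payment of the next entry, and then stay constant. After the largest entry, keep slope $A$.

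A load in a constant piece is worse than the right end of that piece. By (R), for large $A$ a load in a steep piece gives consumer $i$ less than $\omega_i$. The best responses of $i$ are thus exactly the entries that it receives under optimal permutations. This proves implementation, and strictness in the unambiguous case. There are at most $2n+1$ blocks if $n<K$, and at most $2K$ if $n=K$. ∎

### A.3. Notation and elementary estimates

Rescaling loads and reference points by $1/g$, and payments by $g^{-\alpha}$, preserves the solutions of OP-G, the best responses and the number of blocks. We therefore work with margin $g=1$, at which marginal utility is $\alpha$. Put

$$c=\alpha(1-\alpha),\qquad y_i=r_i+1,\qquad D(u)=1+\alpha u-v(1+u),$$

$$L_r(x)=U(x;r)-\alpha x=S(r)-D(x-r-1).$$

Thus $D(u)$ is the loss, at the flat price $\alpha$, from moving a load away from $r+1$ by $u$.

We have $D(0)=D'(0)=0$ and $D''(u)=c(1+u)^{\alpha-2}$ for $u>-1$. Also $D(-1-s)=S(s)$ for $s\ge0$. Hence $D>0$ on $(-\Lambda,\infty)\setminus\{0\}$. Integrating $D''$ gives

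$$D'(u)\le cu,\qquad \frac{cu^2}{2(1+u)}\le D(u)\le\frac{cu^2}2\qquad(u\ge0),\tag{3}$$

$$-D'(-u)\le\frac{cu}{1-u},\qquad D(-u)\le\frac{cu^2}{2(1-u)}\qquad(0\le u<1).\tag{4}$$

Since $S(0)=1-\alpha$ and $S(\mu)=(1-\alpha)(1+\mu)$, concavity gives

$$S(s)\ge(1-\alpha)(1+s)\qquad(0\le s\le\mu).\tag{5}$$

The equation $S(\rho)=0$ yields $-S'(\rho)=c\Lambda/\rho$. Moreover $0<-S''<c/\rho$ on $[\rho,\infty)$, because $\rho>\mu$. Therefore

$$c<-S'(s)<c(s+1)/\rho\qquad(s>\rho).\tag{6}$$

We also need two facts about the shape of $L_r$.

**(F1)** For $q\le\alpha$, the function $U(x;r)-qx$ is strictly convex on $[0,r]$ and strictly increasing on $[r,r+1]$. On any subinterval of $[0,r+1]$, its interior values are therefore smaller than the larger endpoint value. Beyond $r+1$, the function $L_r$ is strictly decreasing.

**(F2)** If $\mu\le R<r$ and $x>0$, then $L_r(x)<L_R(\min\{x,R+1\})$.

To prove (F2), first let $x\le R+1$. For $s>R$ with $s\ne x$, we have $\partial_sL_s(x)=v'(-s)-v'(x-s)<0$. When $x<s$ this follows from strict convexity, and when $x>s$ it follows from $v'(x-s)>\alpha>v'(-s)$. For $x>R+1$, (F1) then gives $L_r(x)\le\max\{L_r(R+1),S(r)\}<S(R)$.

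Finally, for $n\ge2$ define

$$\Phi(s)=S(s)+(n-1)D\Big(\frac{s+1}{n-1}\Big)=n+\lambda s^\alpha-(n-1)^{1-\alpha}(n+s)^\alpha.\tag{7}$$

Starting from the loads $y_1,\dots,y_n$, this is the utility lost when one consumer gives up $s+1$ units and the others share them equally.

### A.4. Proof of Prop. 4.3(i)

If $k<3$, then $12k-4k^2\ge0$ and Prop. 4.2 suffices. Assume $k\ge3$. Then $n>\mu+1$, so Prop. 3.1(ii) applies, and we normalize $g=1$. Put

$$M=\max\{0,\lceil n-1-2(k-1)(k-2)\rceil\}.$$

We construct a tariff with at most $2+2M$ blocks. This is enough, for two reasons. If $M>0$, then $2+2M<2n-6-4k^2+12k$. If $k\ge3+\Lambda/2$, then $2(k-1)(k-2)\ge k\Lambda=n-1$, so $M=0$.

**Step 1: from finitely many payments to a tariff.** Call $y_0=0,y_1,\dots,y_K$ the *nodes*. Attach to node $y_j$ the payment $\alpha y_j+t_j$, where $t_0=0$ and equal nodes have equal *levels* $t_j$. Suppose that:

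- the payments are nondecreasing in $j$;
- $t_j\ne t_{j+1}$ for at most $M$ indices $j\ge1$;
- the best nodes of each consumer $i$ lie in $\{0,y_i\}$.

We claim that the payments extend to a tariff with at most $2+2M$ blocks under which every best response is a node.

Let $\omega_i$ be the best payoff of $i$ over the nodes. No open gap $(y_j,y_{j+1})$ contains $y_i$. By (F1), every $x$ in such a gap satisfies

$$L_{r_i}(x)-\max\{t_j,t_{j+1}\}<\omega_i.\tag{8}$$

Fill the gaps as follows.

- If $t_{j+1}=t_j$, use price $\alpha$. Then (8) applies.
- If $t_{j+1}>t_j$, use a very high price until $T(x)-\alpha x$ reaches $t_{j+1}$, and then price $\alpha$. The first piece is handled by (R), since $r_i$ is not a best node of $i$. The second is handled by (8).
- If $t_{j+1}<t_j$ and $j\ge1$, use price $\alpha$ until the next payment is reached, and then price $0$. The first piece is handled by (8). Loads in the second are worse than $y_{j+1}$.
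- If $t_1<0$, use on $[0,y_1]$ the single price $q=\alpha+t_1/y_1\in[0,\alpha)$. Since $[0,y_1]\subset[0,y_i]$ for all $i$, (F1) excludes interior best responses.

Beyond $y_K$ use price $\alpha$, where every $L_{r_i}$ is strictly decreasing. The start of the tariff accounts for at most two blocks, and each later change of level adds at most two. This proves the claim.

**Step 2: sufficient conditions on the levels.** Let $m\in\{n,n+1\}$ and $R=r_m\ge\mu$. Suppose that $t_j=S(R)$ for all $j\ge m$, and that

$$t_i-t_j<D(y_j-y_i)\qquad(1\le i\le m,\ 1\le j\le K,\ y_j\ne y_i),\tag{9}$$

$$t_i<S(r_i)\qquad(r_i<R).\tag{10}$$

Then a consumer with $r_i<R$ has the unique best node $y_i$. A consumer with $r_i=R$ has exactly the best nodes $0$ and $y_i$, both with payoff zero. In particular $t_j\ge L_R(\min\{y_j,R+1\})$ for all $j\ge1$. By (F2), a consumer with $r_i>R$ has the unique best node $0$.

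The payment at $y_1$ is at least $U(y_1;R)>0$. The levels constructed below satisfy $t_{j+1}-t_j\ge-c(y_{j+1}-y_j)$ for $j\ge1$, so the payments are nondecreasing. They also change at most $M$ times. Step 1 then implements $x^\star$.

If $x^\star$ is unambiguous, then $n=K$ or $r_n<r_{n+1}$. The consumers with $r_i=R$ are then all served (when $m=n$) or all unserved (when $m=n+1$). In the first case subtract a small constant from $t_1,\dots,t_K$, and in the second case add it. This breaks their tie correctly and preserves the finitely many strict inequalities. Step 1 now gives strict implementation.

**Step 3: construction of the levels.** Put $r_0=0$ and $\Delta_j=r_{j+1}-r_j$. For a sign $\sigma=\pm1$, let $h(u)=D(\sigma u)$ on $[0,\frac12]$, and continue $h$ by its tangent line for $u>\frac12$. By (3) and (4), $h$ is convex, $h(0)=0$, and $0<h'\le c$ on $(0,\infty)$. In particular $h$ is superadditive. Also $h(u)\le D(\sigma u)$ whenever $\sigma u\ge-1$.

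There are three cases.

*Case 1: $r_n<\rho$, and either $n=K$ or $r_{n+1}>\rho$.* The value $S(r_i)$ is positive for served consumers and negative for the others. By (F1), the flat price $\alpha$ implements $x^\star$ strictly.

*Case 2 (rebate): $r_n\ge\rho$.* Take $m=n$, $R=r_n$, $\sigma=1$ and $N=n-1=k\Lambda$. Put $a=R/N$ and $b=(R+1)/N$.

Optimality gives $\Phi\ge0$ on $[0,R]$. At $s=N/(k-1)-1$ we have $s-\rho=\Lambda/(k-1)$, so (3) and (6) give

$$\Phi(s)\le-\frac{c\Lambda}{k-1}+\frac{ck\Lambda}{2(k-1)^2}<0 .$$

Hence $R<s$, that is, $a<b<1/(k-1)\le\frac12$. Using $\Phi(R)\ge0$, (3) and $N-M\le2(k-1)(k-2)$, we get

$$-S(R)\le Nh(b)\le Nh(a)+cb<Mh(a)+c\,\frac{k-2}{k-1}+\frac c{k-1}=Mh(a)+c .$$

Let $G$ index the $M$ largest of $\Delta_1,\dots,\Delta_{n-1}$, and put $E=\sum_{j\in G}h(\Delta_j)$. These $N$ gaps have total length $R-r_1$. Jensen's inequality gives

$$E\ge Mh(a-r_1/N)\ge Mh(a)-cr_1>-S(R)-cy_1.\tag{11}$$

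If $y_n-y_1<\Lambda$, put $\tau=0$. Otherwise $s_0:=R-y_1\ge\rho$, and (6) and (11) give

$$0\le-S(s_0)\le-S(R)-cy_1<\min\{E,-S(R)\}.$$

In that case choose $\tau\in(0,1)$ with $-S(s_0)<\tau E\le-S(R)$. For $i\ge1$ define

$$t_i=S(R)+\tau\sum_{j\in G,\ j\ge i}h(\Delta_j).$$

These levels are nonpositive, and for $i<j$ they satisfy

$$0\le t_i-t_j\le\tau h(y_j-y_i)\le c(y_j-y_i).\tag{12}$$

We check (9). For $y_j>y_i$, it follows from (12) and $\tau<1$. For $0<y_i-y_j<\Lambda$, its left side is nonpositive and its right side is positive. For $y_i-y_j\ge\Lambda$, put $s=y_i-y_j-1\in[\rho,s_0]$. Then (12) and (6) give

$$t_j-t_i\ge\tau E-c(y_j-y_1)-c(y_n-y_i)>-S(s_0)-c(s_0-s)\ge-S(s),$$

and $S(s)=D(y_j-y_i)$.

We check (10). If $r_i<\rho$, then $t_i\le0<S(r_i)$. If $\rho\le r_i<R$, then $t_i\le S(R)+c(R-r_i)<S(r_i)$ by (12) and (6).

*Case 3 (fee): $r_n<\rho$, $n<K$ and $r_{n+1}\le\rho$.* Take $m=N=n+1$, $R=r_{n+1}$ and $\sigma=-1$. By Prop. 3.1(ii), $R\ge\mu$. Put $a=R/N$ and $b=(R+1)/N<1/k$.

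Giving consumers $1,\dots,n+1$ the loads $y_i-b$ preserves the total load and changes the sum-utility by $S(R)-Nh(b)$. Hence $S(R)\le Nh(b)$. By (4),

$$h'(b)\le\frac c{k-1},\qquad h(a)\le\frac c{2k(k-1)}.$$

Also $N-M\le2+2(k-1)(k-2)\le2k(k-2)$. Therefore

$$0\le S(R)\le Nh(a)+h'(b)\le Mh(a)+c .$$

Let $G$ index the $M$ largest of $\Delta_0,\dots,\Delta_n$, whose total length is $R$. Then $E=\sum_{j\in G}h(\Delta_j)\ge Mh(a)$. Since $c<1-\alpha$, the number $\tau=S(R)/(1-\alpha+E)$ lies in $[0,1)$. For $i\ge1$ define

$$t_i=\tau\Big(1-\alpha+\sum_{j\in G,\ j<i}h(\Delta_j)\Big).$$

These levels are nondecreasing, lie in $[0,S(R)]$, and equal $S(R)$ for $i\ge m$.

Condition (9) is immediate for $y_j>y_i$. Otherwise put $u=y_i-y_j\in(0,R)$. If $u\le\mu+1$, then $h(u)\le D(-u)$; for $u>1$ this follows from $h(u)\le cu$ and (5). So $t_i-t_j\le\tau h(u)<D(-u)$. If $u>\mu+1$, then $t_i-t_j\le S(R)<S(u-1)=D(-u)$.

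For (10), if $r_i\le\mu$ then $t_i\le\tau(1-\alpha+cr_i)<S(r_i)$ by (5). If $\mu<r_i<R$, then $t_i\le S(R)<S(r_i)$. ∎

### A.5. Proof of Prop. 4.3(ii)

**Step 1: reduction to OP-G.** Suppose that $x^\star$ is the unique solution of OP-G for a budget $\chi$, and that $x_1^\star>r_1$. Individual parameters are allowed in this step. We claim that $x^\star$ is the unique optimum for the cost

$$f_c(s)=\varepsilon s+A(s-\chi)_+,$$

with $\varepsilon>0$ small and $A$ large.

Let $H(s)$ be the value of OP-G with budget $s$. Let $\beta>0$ bound the slope of $U_1$ from below on $[0,\chi]$. Then $H(\chi)-H(s)\ge\beta(\chi-s)$ for $s<\chi$.

As $s\downarrow\chi$, the solutions for budget $s$ converge to $x^\star$, by compactness and uniqueness. Removing $s-\chi$ from consumer 1 then costs $O(s-\chi)$. Since $H$ also grows sublinearly, $(H(s)-H(\chi))/(s-\chi)$ is bounded on $(\chi,\infty)$. Taking $\varepsilon<\beta$ and $A$ above this bound proves the claim.

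Additional consumers with very large reference points have slope below $\beta$ on $[0,\chi]$, so they receive nothing in OP-G. It thus suffices to treat OP-G with $K=n$.

**Step 2: a criterion for optimality.** Let $n\ge2$ and $N=n-1$. We show that if $\Phi>0$ on $[\rho,r_n]$, then $(y_1,\dots,y_n)$ is the unique solution for its total load.

A different allocation $y+u$ with $\sum_i u_i=0$ loses utility $\sum_i D(u_i)$. Let $I=\{i:u_i<-\Lambda\}$. For $i\notin I$ we have $D(u_i)\ge D((u_i)_+)$. If $I$ is empty, the loss is positive because some $u_i>0$.

Otherwise at most $N$ indices lie outside $I$, and their positive parts add up to at least $\sum_{i\in I}|u_i|$. By Jensen's inequality and the superadditivity of $D$ on $[0,\infty)$,

$$\sum_iD(u_i)\ge\sum_{i\in I}\big[D(u_i)+ND(|u_i|/N)\big]=\sum_{i\in I}\Phi(|u_i|-1)>0 .$$

**Step 3: counting blocks.** Let $T$ implement $(y_1,\dots,y_n)$, and put $t_i=T(y_i)-\alpha y_i$, with $y_0=t_0=0$. For $i\ge1$, the price immediately to the right of $y_i$ is at least $\alpha$. If $t_{i+1}<t_i$, some price inside $(y_i,y_{i+1})$ is below $\alpha$. We call such an index $i$ a *descent*.

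Suppose first that $n=1$, or that $\Phi>0$ on $[\rho,\infty)$. The latter holds whenever $2\le n\le\mu+1$, by (7) and $(n+s)^\alpha\le n^\alpha+s^\alpha$. Take $r_i=i\Delta$, with $\Delta$ so large that $1+\lambda(n\Delta)^\alpha<\alpha\Delta$. Then $T(y_n)\le U_n(y_n)<\alpha\Delta$. Since $T$ is nondecreasing, all of $0,\dots,n-1$ are descents. So $n$ prices below $\alpha$ alternate with $n$ prices at least $\alpha$, and $T$ has at least $2n$ blocks. This proves both bounds in this case.

Otherwise let $R>\rho$ be the smallest zero of $\Phi$ in $[\rho,\infty)$, and put $b=(R+1)/N>1/k$. Space the reference points evenly from $r_1=\delta$ to $r_n=R-\delta$, with $\delta>0$ small. Step 2 applies.

Let $M'$ be the number of descents among $1,\dots,n-1$. Consumer $i$ does not prefer $y_{i+1}$, so $t_i-t_{i+1}\le D(b)$. Consumer $n$ does not prefer $y_1$, so $t_1-t_n\ge-S(R-1-2\delta)$. We now use the concavity of $S$, the equation $\Phi(R)=0$ and the strict upper bound in (6). For small $\delta$ they give

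$$M'D(b)\ge-S(R)-(1+2\delta)|S'(R)|\ge ND(b)-\frac{cNb}{\rho}.$$

By (3),

$$M'\ge N-\frac{2N}\rho\Big(1+\frac1b\Big)\ge N-2k(k+1)\Big(1+\frac1\rho\Big).$$

If $2(k+1)\le\rho$, this gives $M'\ge N-2k^2-3k$. Otherwise the same inequality is trivial, since its right side equals $k(\rho-2k-2)<0$.

Each of these descents is preceded and followed by a price at least $\alpha$. Hence $T$ has at least $2M'+1$ blocks. ∎

### A.6. Proof of Corollary 1

(a) Substitute $n=1+k\Lambda$. The expression in Prop. 4.3(i) becomes $3+2k(\Lambda+6)-4k^2$, which is at most $3+(\Lambda+6)^2/4$. The lower bound in Prop. 4.3(ii) is at least

$$1+\frac{(\Lambda-3)^2}4-4\Big(k-\frac{\Lambda-3}4\Big)^2.$$

Since $\Lambda>3$, we can choose $n$ so that $k$ is within $1/(2\Lambda)$ of $(\Lambda-3)/4$.

(b) Sufficiency is in Prop. 4.3(i). In the stated range of failure, $n-1-2k^2-3k=k(\Lambda-3-2k)>0$, so Prop. 4.3(ii) requires at least three blocks.

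(c) The condition is $K\le\mu+1$. Combine Prop. 4.2 with Prop. 4.3(ii) for $n=K$. ∎

### A.7. Proof of Prop. 4.4

A tilde marks quantities defined with $\tilde\lambda$. Put $\ell=\tilde\Lambda-\Lambda\in(0,\Lambda]$ and $n=K-1$. Fix $\delta\in(0,1)$, and let

$$\eta=(1-\delta)\frac{c\ell^2}{2n}.$$

Define $R>\rho$ by $S(R)=-\eta$, so that $R\to\rho$ as $n\to\infty$. Put $\Delta=(\tilde\rho-R)/n$ and $r_i=R+(i-1)\Delta$ for $1\le i\le n+1$. Consumer 1 has coefficient $\lambda$, and all the others have $\tilde\lambda$. Let $x^\star=(y_1,\dots,y_n,0)$.

We first show that, for large $n$, $x^\star$ is the unique solution of OP-G for its total load. Take $x$ with the same total, and put $u_i=x_i-y_i$, so that $\sum_i u_i=-\tilde\Lambda$. Since $\tilde S(r_{n+1})=0$, the utility lost relative to $x^\star$ is

$$D(u_1)+\sum_{i\ge2}\tilde D(u_i).$$

For $i\ge2$ we have $u_i\ge-\tilde\Lambda$, with equality possible only for $i=n+1$. Thus $\tilde D(u_i)\ge0$.

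Suppose that the loss is nonpositive. If $u_1=0$, all terms vanish, which forces $x=x^\star$. Otherwise $-R-1\le u_1\le-\Lambda$, and

$$\sum_{i\ge2}\tilde D(u_i)\le\eta.\tag{13}$$

Since $\eta\to0$, each $u_i$ with $i\ge2$ equals $w_i$ or $-\tilde\Lambda+w_i$, where $w_i=o(1)$ uniformly in $i$. The function $\tilde D$ has second derivative $c$ at $0$ and positive slope at $-\tilde\Lambda$. Hence $\tilde D(u_i)\ge(1-o(1))cw_i^2/2$.

Modulo $\tilde\Lambda$, we have $\sum_i w_i\equiv-u_1=\Lambda+o(1)$. The distance from $\Lambda$ to $\tilde\Lambda\mathbb Z$ is $\ell$, so $|\sum_i w_i|\ge\ell-o(1)$. The Cauchy–Schwarz inequality now gives

$$\sum_{i\ge2}\tilde D(u_i)\ge(1-o(1))\frac{c\ell^2}{2n},$$

which contradicts (13). So $x^\star$ is the unique solution, and Step 1 of A.5 supplies the cost.

Let $T$ implement $x^\star$, and put $t_i=T(y_i)-\alpha y_i$. For large $n$ we have $\Delta<1$, so $\tilde D(-\Delta)=D(-\Delta)$. Consumer 1 does not prefer zero, so $t_1\le-\eta$. Consumer $n+1$ does not prefer $y_n$, so $t_n\ge-D(-\Delta)$. For $i<n$, consumer $i+1$ does not prefer $y_i$, so

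$$t_{i+1}-t_i\le D(-\Delta)=(1+o(1))\frac{c\ell^2}{2n^2}.$$

It follows that $t_{i+1}>t_i$ for at least $(1-\delta-o(1))n$ indices $i<n$. Each such gap contains a price above $\alpha$, while the price immediately to the left of $y_{i+1}$ is at most $\alpha$. So $T$ has at least $2(1-\delta-o(1))n$ blocks. Since $\delta$ is arbitrary, the result follows. ∎
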